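# Asymptotically Optimal Age-of-Information Scheduling for Arbitrary Hidden Event Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsensing platform visits one of $N$ Points of Interest (PoIs) per slot, under a budget, to capture events that it cannot see in advance. For the resulting Age of Information (AoI), efficient policies were known to be optimal only up to constant factors, even for Bernoulli events. We prove that the problem decouples into single-PoI problems at a loss of the order of the square root of the optimal AoI. This holds for arbitrary independent stationary Markov event sources, hidden or visible, with no mixing, indexability or homogeneity assumption. For weights $\gamma_i$ summing to one and capture probabilities at least $p$, our Shadow-Priority policy meets the budget and exceeds Whittle's lower bound by $\mathcal O(\sum_i\sqrt{\gamma_i}/p)$, with an absolute constant. For comparable weights and fixed $p$, its optimality ratio is therefore $1+\mathcal O(1/\sqrt N)$. With reliable captures, this gap is sharp in the worst case for every weight vector with $\sum_i\sqrt{\gamma_i}\ge4$. The key step is a second-moment inequality: optimality alone limits how bursty a polling rule can be, however bursty the events are.**

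***Index Terms*—Crowdsensing, event capture, age of information, restless bandit, asymptotic optimality.**

## I. Introduction

### A. Background and Motivation

Zhou, Xu, Xu, Xiao and Wu [1] formulated the uncertain event capture problem. Events occur at PoIs at random times, and the platform learns about them only by paying a worker to go and look. A visit may find nothing new, and a fruitful visit lowers the AoI only to the age of the event found. The goal is to minimize the weighted AoI under a budget.

The algorithm of [1] learns the event rates with sublinear regret against a drift-plus-penalty oracle. That oracle can be a factor $\Omega(N)$ from optimal (Remark 3), so the minimization problem itself remains. It is also unresolved in wireless scheduling, where the same model appears without a budget. Kadota and Modiano [2] prove a ratio of 4 for visible Bernoulli arrivals. Liu *et al.* [3] treat hidden Bernoulli arrivals by comparison with the randomized policy of [2]. For hidden renewal arrivals, Zhao and Kadota [4] prove a ratio that is at least 3 and grows with the variability of the inter-event times. We ask whether a tractable policy can approach the true optimum, and what must be assumed about the events for this.

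### B. Challenges

The first challenge is contention. Whittle's relaxation [5] gives each PoI its own optimal rule, but these rules collide. Delaying a visit changes what it observes, and hence the times of all later visits. The usual restless bandit theory [6]–[9] controls such effects when a fixed fraction of the arms is activated in each slot and costs are bounded. Here one arm is activated and the ages grow with $N$.

The second challenge is burstiness. Events may cluster on many time scales, and a good rule follows these clusters. To lose only a square-root term, the scheduler must run within about $1/\sqrt N$ of full load. This requires sharp control of the total demand for visits, with no help from the event statistics.

### C. Solution and Contribution

Each PoI runs a *shadow* of its optimal single-PoI rule, as if it had the platform to itself. The shadow's observations are reconstructed after each real capture, so contention never affects it. The platform serves the shadows' requests by a fixed priority order, with a lottery that prevents starvation. The contributions are as follows.

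- We bound the second moment of the number of requests of any optimal rule in any window, uniformly over event processes (Theorem 1).
- We prove that the resulting policy meets the budget and is within $\mathcal O(\sum_i\sqrt{\gamma_i}/p)$ of Whittle's bound. For finite-state sources it is computed by one linear program (Theorem 2).
- We prove a matching lower bound on the worst-case gap of the relaxation, weight vector by weight vector (Theorem 3).
- For the episodic model of [1] with unknown rates, we obtain an efficient learner that competes with the true optimal policy (Corollary 1).

## II. System Model and Problem Formulation

### A. System Overview and AoI Models

PoI $i\in\{1,\dots,N\}$ has a weight $\gamma_i>0$, with $\sum_i\gamma_i=1$. Its state $Z_i(t)$, $t\in\mathbb Z$, is a stationary Markov chain on a standard Borel space. The chains are independent and unaffected by the platform.

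**Definition 1 (AoI of Event).** *The event age $X_i(t)$ is a nonnegative integer function of $Z_i(t)$, with finite mean and $X_i(t)\le X_i(t-1)+1$.*

Bernoulli and renewal events correspond to $Z_i=X_i$. Any stationary event process with finite mean age is covered by letting $Z_i(t)$ be its whole past. In that case a worker reports all timestamps since the previous capture.

An *attempt* on PoI $i$ costs $c_i\ge0$ and succeeds independently with probability $p_i>0$. A successful attempt is a *capture*. A *hidden* PoI reveals $Z_i(t)$ only at a capture. A *visible* PoI reveals it in every slot, before the decision. Both kinds may be present.

**Definition 2 (AoI of Event Copy).** *$Y_i(t)=X_i(t)$ if PoI $i$ is captured in slot $t$, and $Y_i(t)=Y_i(t-1)+1$ otherwise. Initially $Z_i(0)$ is known and $Y_i(0)=X_i(0)$.*

A one-slot delivery delay is modeled by using $X_i(t-1)+1$ as the event age. Define the *mass* arriving in slot $t$ by
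$$\mu_i(t)=1+X_i(t-1)-X_i(t)\ge0,\qquad\text{so that}\quad \mathbb E\mu_i(t)=1. \tag{1}$$
Then $Y_i(t)-X_i(t)$ is the mass that has arrived since the last capture.

**TABLE I. Key notation**

| Symbol | Meaning |
|---|---|
| $p,\ S,\ \Gamma$ | $\min_ip_i,\quad\sum_i\sqrt{\gamma_i}\in[1,\sqrt N],\quad S/p$ |
| $\bar X$ | unavoidable age $\sum_i\gamma_i\mathbb EX_i(0)$ |
| $B,\ A$ | budget per slot $B>0$, and $\sum_i\max\{1,c_i/B\}/p_i$ |
| $P,\ H$ | $P=\lceil4A\rceil$, and any integer block length $H\ge P^2$ |
| $C,\ c$ | positive absolute constants, which may change between lines |

### B. Problem Formulation

Let $\pi_i(t)\in\{0,1\}$ indicate an attempt. Over causal randomized policies, consider
$$\textbf{P1:}\quad\min_\pi\ J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i\gamma_i\mathbb EY_i(t)$$
$$\text{s.t.}\quad\sum_i\pi_i(t)\le1\ \text{ for all }t,\qquad\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_ic_i\mathbb E\pi_i(t)\le B .$$
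Its infimum is OPT. Whittle's relaxation imposes the first constraint only in the same long-run expected sense as the second. Its infimum is $\mathrm{REL}\le\mathrm{OPT}$.

In [1] exactly one PoI is visited per slot. For $B>\min_jc_j$ this reduces to P1: subtract $\min_jc_j$ from $B$ and from all costs, and spend idle slots on the cheapest PoI.

A PoI captured at long-run rate $r_i$ has average AoI at least $(1/r_i-1)/2$, and $\sum_ir_i\le1$. As in [2], the Cauchy–Schwarz inequality gives
$$\mathrm{REL}\ge(S^2-1)/2. \tag{2}$$

## III. Algorithm Design

We first reduce to single-PoI problems and price them. We then show how their solutions can be run together.

### A. Problem Transformation

**Definition 3 (Request Rule).** *A rule for PoI $i$ is given $Z_i(0)$ and a private random seed. It chooses request slots in $\{1,\dots,H\}$, always including $H$. Its decision in slot $t$ may depend on the seed and on the whole path $Z_i(0),\dots,Z_i(\tau)$. For a hidden PoI, $\tau$ is the previous request, or $0$ if there is none. For a visible PoI, $\tau=t$.*

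A request acts as an immediate, certain capture and *collects* the mass that arrived since the previous request. With $t^+$ the first request at or after $t$, the rule's rate and delay are
$$r=\frac1H\,\mathbb E[\text{number of requests}],\qquad d=\frac1H\,\mathbb E\sum_{t=1}^H\mu_i(t)(t^+-t).$$
Equivalently, $d$ is the time average of the expected uncollected mass. The rule that requests at multiples of $\Delta$ and at $H$ has
$$r\le1/\Delta+1/H,\qquad d\le\Delta-1. \tag{3}$$

The set $\mathcal K_i$ of achievable pairs $(r,d)$ is convex and compact. Indeed, a rule is described by the conditional probabilities, given the path, of the finitely many request sets. Causality imposes linear, weak-\* closed constraints on these bounded functions, and $r,d$ are weak-\* continuous.

Write $\rho=\sum_ir_i/p_i$ for the load, and define
$$\textbf{P2:}\quad V=\min\Big\{\sum_i\gamma_id_i:\ (r_i,d_i)\in\mathcal K_i,\ \ \rho\le1,\ \ \sum_ic_ir_i/p_i\le B\Big\}.$$
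By (3), period $P$ at all PoIs gives load at most $1/2$ and spending at most $B/2$.

**Lemma 1.** *$\bar X+V\le\mathrm{REL}+1$. The same holds with REL replaced by the average weighted AoI, over slots $1,\dots,H$, of any policy that makes at most one attempt per slot and spends at most $BH$ in expectation in those slots.*

### B. Pricing the Requests

We need spare capacity, and we need requests to be expensive. We obtain both by replacing $\rho\le1$ with a barrier. Let $\bar k=\lceil\log_2(64S)\rceil$ and
$$\phi(\rho)=\Gamma\sum_{k=0}^{\bar k}2^k\,(\rho-1+2^{-k})^+ ,$$
$$\textbf{P3:}\quad\min\Big\{\sum_i\gamma_id_i+\phi(\rho):\ (r_i,d_i)\in\mathcal K_i,\ \ \sum_ic_ir_i/p_i\le B\Big\}.$$
From now on $(r_i,d_i)$ is an optimal solution of P3, attained by rules $\sigma_i$, and $\varepsilon=1-\rho$.

**Lemma 2.** *There is a price $w>0$ such that:*

*(a) $\sigma_i$ minimizes $d+\kappa_ir$ over all rules, for some $\kappa_i\ge w/(p_i\gamma_i)$;*

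*(b) $1/(128S)\le\varepsilon<1$, $\ \Gamma/2\le\varepsilon w\le2\Gamma$, and $w\le16H$;*

*(c) $\sum_i\gamma_id_i\le V+2\Gamma$.*

Property (a) alone controls the fluctuations of the requests.

**Theorem 1 (Burst Bound).** *Let a rule minimize $d+\kappa r$, where $\kappa>0$. Let $I\subseteq\{1,\dots,H\}$ be an interval of at most $\ell$ slots. If $n(I)$ is the number of requests in $I$ and $D(I)$ is the mass they collect, then*
$$\mathbb E\big[n(I)^2\,\mathbb I\{n(I)\ge3\}\big]\le900\,\ell\,\mathbb ED(I)/\kappa. \tag{4}$$

*Proof.* See the Appendix, which also proves Lemmas 1 and 2. □

*Remark 1.* A request at a hidden PoI may collect nothing and still be valuable for what it reveals, so it cannot simply be deleted. The proof postpones groups of requests to quadratically spaced grids. This spacing charges each unit of mass only $\mathcal O(\ell)$ over all scales together, which avoids a logarithmic loss.

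### C. State Imputation

Each PoI draws an independent uniform offset modulo $H$, cuts $\mathbb Z$ into blocks accordingly, and applies $\sigma_i$ in every block with a fresh seed. This defines its *shadow* request set $R_i\subseteq\mathbb Z$. The pairs $(Z_i,R_i)$ are stationary and mutually independent.

Let $\tau_i$ be the last capture of PoI $i$ before slot $t$, initially $0$. The PoI is *pending* in slot $t$ if $R_i\cap(\tau_i,t]\ne\emptyset$. For a hidden PoI, the first request after $\tau_i$ depends only on the seeds and the path up to $\tau_i$. So the platform could recognize pending PoIs if captures returned whole paths.

Captures return only the current state. The platform therefore samples the skipped states from their conditional law given the two surrounding observations. It likewise samples the states before time $0$ given $Z_i(0)$.

**Lemma 3.** *A policy that uses imputed paths has the same law of attempts and AoI as it would have with the true paths.*

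*Proof.* Consider a capture of a hidden PoI $i$ in slot $t$, and condition on the platform's record so far. In both systems $Z_i(t)$ has the $(t-\tau_i)$-step transition law from $Z_i(\tau_i)$. Given $Z_i(t)$, the recorded intermediate states have the law of the Markov bridge. By induction the records have the same law, and they determine the attempts and the AoI. □

We may thus analyze the system as if the true paths were returned.

### D. The Detailed Shadow-Priority Algorithm

Give PoI $i$ the share $s_i=\frac12(\gamma_i+\sqrt{\gamma_i}/S)$. Then
$$\sum_is_i=1,\qquad\gamma_i\le2s_i,\qquad\gamma_i\le4S^2s_i^2. \tag{5}$$

> **Algorithm 1: Shadow-Priority (SP)**
> 1. Solve P3 and draw the offsets.
> 2. Number the PoIs so that $r_i/(p_is_i)$ is nondecreasing.
> 3. In each slot $t\ge1$, draw an independent ticket $\zeta(t)$. It equals $i$ with probability $s_i/2$, and $0$ with probability $1/2$.
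> 4. If the ticket names a pending PoI, attempt it. Otherwise attempt the pending PoI of smallest index, if there is one.
> 5. After a capture, impute the skipped states and advance that PoI's shadow.

For finite state spaces, each single-PoI problem is a finite-horizon Markov decision problem. For a hidden PoI, the state is $(\tau,Z_i(\tau))$ at a request, and the action is the next request slot. For a visible PoI, the state is $t$, $Z_i(t)$ and the uncollected mass. By the occupation-measure formulation [18], P3 is then a linear program of size polynomial in $N$, $H$ and the numbers of states of the individual chains. We may take $H=P^2$, which is $\mathcal O(N^2)$ when $1/p$ and $c_i/B$ are bounded.

## IV. Theoretical Analysis

**Theorem 2 (Decoupling).** *There is an absolute constant $C$ such that, on every instance, SP spends at most $BT$ in expectation in the first $T$ slots, for every $T$. Moreover, in every slot $t\ge1$,*
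$$\sum_i\gamma_i\mathbb EY_i(t)\le\bar X+V+C\,\Gamma. \tag{6}$$
*Consequently,*
$$\mathrm{REL}\le\mathrm{OPT}\le J(\mathrm{SP})\le\mathrm{REL}+\frac{C+1}{p}\sum_i\sqrt{\gamma_i}. \tag{7}$$

**Theorem 3 (Sharpness).** *Fix any weights with $S\ge4$, and let $p_i=1$ and $c_i=0$. There are independent hidden sources with finite irreducible chains for which*
$$\mathrm{OPT}\ge\mathrm{REL}+c\sum_i\sqrt{\gamma_i}.$$
*This lower bound also applies to policies that know all future events.*

*Proof.* Both theorems are proved in the Appendix. □

*Remark 2.* By (2), $J(\mathrm{SP})\le\mathrm{OPT}+\mathcal O(\sqrt{\mathrm{OPT}+1}/p)$. If the weights are within a constant factor of each other, the optimality ratio is $1+\mathcal O(1/(p\sqrt N))$. The event processes may change arbitrarily with $N$. Independence cannot be dropped. If $N$ equally weighted PoIs share one event sequence of period $N$, with free and reliable captures, then $\mathrm{REL}=(N-1)/2$ and $\mathrm{OPT}=N-1$.

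## V. Episodic Capture with Unknown Rates

In the model of [1], captures are reliable and PoI $i$ has hidden Bernoulli events of unknown rate $\theta_i>0$. There are $m$ independent episodes of length $L$, each starting from $X_i=Y_i=0$. Let $\mathrm{OPT}_L$ be the least expected average weighted AoI of an episode, over policies that know $\theta$ and spend at most $BL$ in expectation. It bounds every budget-feasible policy over $m$ episodes from below.

**Corollary 1.** *Let $L\ge P^2$. There is a learner that does not know $\theta$, solves one linear program of size polynomial in $N$ and $L$, and never spends more than $BmL$. As $m\to\infty$, its expected average weighted AoI is at most*
$$\mathrm{OPT}_L+C\sum_i\sqrt{\gamma_i}+\frac1{\min_i\theta_i}\sqrt{\frac{2\,\mathrm{OPT}_L}{L}}+o(1).$$

*Proof.* See the Appendix. □

The third term vanishes for long episodes, because periodic visits give $\mathrm{OPT}_L\le P+1/\min_i\theta_i$.

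*Remark 3.* The belief-DPP oracle of [1] has no such guarantee. Take $\theta_i=1$, equal costs, one PoI of weight $1-1/n$ and $n\ge2$ PoIs of weight $1/n^2$. For every tuning parameter, the oracle maximizes $\gamma_i(Y_i(t-1)+1)$. It thus waits at least $n^2/2$ slots between visits to a light PoI, and its AoI in long episodes is at least $n/4-1$. Alternating the heavy PoI with a round robin over the light ones achieves at most $3/2$.

## VI. Related Work

**Event Capture and Age of Information.** The closest works are [1]–[4]. Saurav and Vaze [14] give distribution-dependent ratios in a continuous-time model. Round robin is asymptotically optimal for equal weights and fixed arrival rates [11], where almost every visit finds a recent event. Whittle indices are known for visible Bernoulli arrivals with a buffer [12] and without one [13]. With always-fresh sources the problem is essentially data broadcast, which has an approximation scheme [15]. To our knowledge, no earlier guarantee tends to one for heterogeneous hidden events that are as rare as the visits.

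**Restless Bandit.** Asymptotic optimality results include [6]–[9] and, for AoI, [10]. They let the number of activations per slot grow with $N$. Simulating unconstrained arms alongside the real ones is the idea behind Follow-the-Virtual-Advice [7], and fixed priorities appear in the ID policies of [8], [9]. Those analyses use synchronization or mixing assumptions. Here Theorem 1 takes their place.

**Queueing.** By (1), a single PoI is a hidden-arrival version of the acknowledgment delay problem [16]. Square-root spare capacity is familiar from [17], and our tickets adapt the square-root rule of [2].

## VII. Conclusion

For independent stationary sources and reliable captures, serving one PoI at a time costs $\Theta(\sum_i\sqrt{\gamma_i})$ in the worst case relative to the decoupled problem, and SP attains this order. We have not optimized the constant, so the earlier ratios may be better for small $N$. Theorem 3 concerns the relaxation and is not a computational lower bound. The best dependence on $p$, and the exact gap for Bernoulli events alone, remain open.

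## Appendix

### Proof of Lemma 1

Take a policy that is feasible for Whittle's relaxation, and cut its first $kH$ slots into blocks. Its captures of PoI $i$ in one block, together with the block's last slot, form a rule. Indeed, given the state of PoI $i$ at the start of the block, the rule can use its seed to sample the earlier history, the other PoIs and the outcomes of attempts. The Markov property ensures the correct joint law.

This rule's uncollected mass is at most $Y_i-X_i$. Its expected number of requests is at most one plus $p_i$ times the expected number of attempts. Average over the blocks and let $k\to\infty$ along a convergent subsequence. We obtain points of the sets $\mathcal K_i$ with load at most $1+A/H$, spending at most $B(1+A/H)$, and weighted delay at most $J(\pi)-\bar X$.

Mix in the period-$P$ rules with probability $\lambda=2A/H$. Since $(1-\lambda)(1+\lambda/2)+\lambda/2\le1$, the mixture is feasible for P2. The delay grows by at most $\lambda(P-1)\le8A^2/H\le1$. The second claim is the case $k=1$. □

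### Proof of Lemma 2

P3 is convex and has a strictly feasible point. Hence there are $w\in\partial\phi(\rho)$ and $\nu\ge0$ such that each $(r_i,d_i)$ minimizes
$$\gamma_id+(w+\nu c_i)r/p_i$$
over $\mathcal K_i$, and the budget is tight if $\nu>0$. Since $\rho>0$, we have $w\ge\Gamma$. This proves (a).

Compare $\sigma_i$ with the rule in (3) for $\Delta=\lceil\sqrt{\kappa_i}\rceil$. This gives $r_i\le2/\sqrt{\kappa_i}+1/H$, and therefore
$$\rho\le2S/\sqrt{pw}+A/H\le2S/\sqrt{pw}+1/16 .$$
If $\varepsilon<2^{-\bar k}$, then $w\ge2^{\bar k}\Gamma\ge64S^2/p$. This forces $\rho\le5/16$, a contradiction. So $\varepsilon\ge2^{-\bar k}\ge1/(128S)$.

The subgradient satisfies
$$\Gamma\sum_{k\ge0:\,2^{-k}>\varepsilon}2^k\ \le\ w\ \le\ \Gamma\sum_{k\ge0:\,2^{-k}\ge\varepsilon}2^k,$$
which gives $\Gamma/2\le\varepsilon w\le2\Gamma$. Since $A\ge N\ge S^2$ and $A\ge1/p$, we get $w\le256S^2/p\le256A^2\le16H$. This proves (b).

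Finally, compare the Lagrangian with its value at an optimum of P2. We get $\sum_i\gamma_id_i+w\rho+\nu B\le V+w+\nu B$, which proves (c). □

### Proof of Theorem 1

Let $t_1<\dots<t_n$ be the requests in $I$, and let $D_k$ be the mass collected at $t_k$. For $j\ge1$, *level* $j$ consists of the requests with $2^j\le k<2^{j+1}$. Put $g_j=2^{j-1}$.

If level $j$ is nonempty, let $a_j=t_{2^j}$. Partition the slots of $I$ from $a_j$ onward into the cells
$$\big\{t\in I:\ \ell(h-1)^2/g_j^2\le t-a_j<\ell h^2/g_j^2\big\},\qquad h=1,\dots,g_j .$$
Cell $h$ has width $\ell(2h-1)/g_j^2$. Call a cell *marked* if it contains a level-$j$ request. Let $b_j(t)$ be the width of the marked cell containing $t$, and $0$ if there is none. When $b_j(t)>0$,
$$b_j(t)\le\frac{2\ell}{g_j},\qquad g_jb_j(t)\le2\sqrt{\ell(t-a_j)}+\frac{\ell}{g_j}. \tag{8}$$

*Step 1: one deviation per level.* Fix $j$. In each marked cell, replace all requests by a single request in the cell's last slot.

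This is again a rule. Inductively, on entering a cell it knows everything the original rule knows. It can therefore recognize the original rule's first request in the cell without carrying it out. The index of that request tells whether the cell is marked. If it is, the request at the end of the cell reveals the path, and the original rule can be replayed through the cell with the same seed. Otherwise the new rule follows the original one. The request at $H$ is preserved.

The deviation never increases the number of requests. If $n\ge2^{j+1}-1$, then $2g_j$ requests lie in at most $g_j$ marked cells, so at least $g_j$ requests are saved. The mass $D_k$ is delayed by at most $b_j(t_k)$. Optimality gives
$$\kappa\,g_j\Pr(n\ge2^{j+1}-1)\le\mathbb E\sum_kD_k\,b_j(t_k). \tag{9}$$

*Step 2: summing over levels.* Fix a slot $t$, and list the levels $j_0<j_1<\cdots$ with $b_j(t)>0$. For the first, $t-a_{j_0}\le\ell$. Let $j<j'$ be consecutive in the list. The level-$j$ cell containing $t$ also contains a level-$j$ request, and that request precedes $a_{j'}\le t$. Hence $t-a_{j'}\le2\ell/g_j$. By (8),
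$$\sum_jg_jb_j(t)\le2\ell+\sum_{j\ge1}\Big(2\ell\sqrt{2/g_j}+\ell/g_j\Big)\le14\ell .$$
Multiply (9) by $g_j$ and sum over $j$:
$$\kappa\,\mathbb E\sum_jg_j^2\,\mathbb I\{n\ge2^{j+1}-1\}\le14\,\ell\,\mathbb ED(I).$$
If $n\ge3$, the largest $j$ with $n\ge2^{j+1}-1$ satisfies $n\le8g_j$. Since $64\cdot14\le900$, (4) follows. □

### Proof of Theorem 2

Each capture clears at least one new request. The expected number of attempts on PoI $i$ in $T$ slots is therefore at most $r_iT/p_i$, which proves the budget claim.

Let $D_i(t)$ be the mass collected by the shadow in slot $t$, which is zero if $t\notin R_i$. Because of the random offset, $\Pr(t\in R_i)=r_i$ and $\mathbb ED_i(t)=1$. The shadow's expected uncollected mass is $d_i$ in every slot.

Let $n_j$ count the requests of PoI $j$ in a window of $x\le H$ slots. The window meets at most two blocks. If $n_j\ge5$, one of the two parts has at least $\max\{3,n_j/2\}$ requests. Apply Theorem 1 to both parts given the offset, and then average. With Lemma 2(a),
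$$\mathbb E\big[n_j^2\,\mathbb I\{n_j\ge5\}\big]\le3600\,x^2p_j\gamma_j/w. \tag{10}$$

**Interference.** Fix a PoI $i$. We realize the outcomes of attempts as follows, which does not change their law. For $j\ne i$, take independent geometric variables $G_j(v)$, $v\in\mathbb Z$, of mean $1/p_j$. If $j$ becomes pending in slot $v$, its next capture takes $G_j(v)$ attempts. An attempt on $i$ in slot $v$ succeeds if $\xi(v)=1$, where the $\xi(v)$ are independent Bernoulli$(p_i)$ variables. Define
$$Q(v)=\mathbb I\{\zeta(v)\ge i\}+\sum_{j<i}\mathbb I\{v\in R_j\}\,G_j(v),\qquad\delta_i=1-\mathbb EQ(v).$$
The process $Q$ is stationary, and $(Q,\zeta,\xi)$ is independent of $(Z_i,R_i)$.

**Lemma 4.** *Every $\delta_i$ lies in $(0,1]$, and $\sum_is_i/\delta_i^2\le16/\varepsilon$.*

*Proof.* Let $y_i=\sum_{j\ge i}s_j$. The priority order gives $\sum_{j<i}r_j/p_j\le(1-\varepsilon)(1-y_i)$. Thus
$$\delta_i\ge y_i/2+\varepsilon(1-y_i)\ge(y_i+\varepsilon)/4 .$$
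Since $s_i=y_i-y_{i+1}$, the sum is at most $16\int_0^1(y+\varepsilon)^{-2}dy$. □

The next lemma is a standard type of bound for monotone processes (cf. [20]).

**Lemma 5.** *Let $F_j(y)$, $0\le y\le x$, be independent nondecreasing integrable sequences with $F_j(0)=0$. For $q\in\{2,4\}$,*
$$\mathbb E\max_y\Big|\sum_j\big(F_j(y)-\mathbb EF_j(y)\big)\Big|^q\le C\,\mathbb E\Big(\sum_jF_j(x)^2\Big)^{q/2}.$$

*Proof.* By symmetrization, it suffices to bound $U(y)=\sum_j\pm F_j(y)$ with independent fair signs. Condition on the $F_j$. Then $\mathbb E|U(b)-U(a)|^4\le3g(a,b)^2$, where $g(a,b)=\sum_j(F_j(b)-F_j(a))^2$. By monotonicity, $g$ is superadditive over adjacent intervals. Móricz's inequality [19, Thm. 1] states that these two properties imply $\mathbb E\max_y|U(y)|^4\le Cg(0,x)^2$. The case $q=2$ follows by conditional Jensen. □

For $x\ge1$ and a fixed final slot, let $O_x$ be the *overload* event: for some $n\ge x$, the sum of $Q$ over the last $n$ slots is at least $(1-\delta_i/2)n$.

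**Lemma 6.** $\displaystyle\Pr(O_x)\le\min\Big\{1,\frac{C}{(px\delta_i^2)^2}\Big\}+\frac{C}{pw\delta_i^2}.$

*Proof.* Suppose first that $x\le H$. We may assume $px\ge1$, since otherwise the bound is trivial. Cut the past into consecutive windows of length $x$, numbered backward.

In one window, the sum of $Q$ over the last $y$ slots is a sum of independent nondecreasing processes in $y$. There is one process $F_j$ for each $j<i$, and one for each slot's ticket. Split $F_j$ into a light part $F_j\mathbb I\{n_j\le4\}$ and a heavy part $F_j\mathbb I\{n_j\ge5\}$. Count the tickets as light. Let $M_k'$ and $M_k''$ be the maximal absolute centered sums of the light and heavy parts in window $k$.

We have $\mathbb E[F_j(x)^q\mid R_j]\le q!\,n_j^q/p_j^q$ and $\sum_j\mathbb En_j/p_j\le x$. So the second moments of the light parts sum to at most $Cx/p$, and their fourth moments sum to at most $Cx/p^3$. By (10), the second moments of the heavy parts sum to at most $Cx^2/(pw)$. Lemma 5 gives
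$$\mathbb E(M_k')^4\le C\Big(\frac{x^2}{p^2}+\frac{x}{p^3}\Big)\le\frac{Cx^2}{p^2},\qquad\mathbb E(M_k'')^2\le\frac{Cx^2}{pw}. \tag{11}$$

If $O_x$ occurs with length $n$, put $h=\lceil n/x\rceil$. Then
$$\sum_{k\le h}(M_k'+M_k'')\ge\delta_in/2\ge\delta_ixh/4 .$$
So the average of the first $h$ terms of $M'$ or of $M''$ is at least $\delta_ix/8$.

The maximal ergodic inequality [21] states that a nonnegative stationary sequence satisfies $\Pr(\sup_h\frac1h\sum_{k\le h}U_k\ge\lambda)\le\mathbb EU_1/\lambda$. Apply it to $(M_k')^4$ and $(M_k'')^2$. Jensen's inequality and (11) give the claim.

For $x>H$, use $\Pr(O_x)\le\Pr(O_H)$, the inequality $\min\{1,z^2\}\le z$, and $w\le16H$. □

**Waiting times.** Let $W_{t,x}$ be the event that PoI $i$ is pending in slot $t\ge1$ and is not captured in slots $t,\dots,t+x-1$.

**Lemma 7.** *There are numbers $\beta_{i,x}$ such that $\Pr(W_{t,x}\mid Z_i,R_i)\le\beta_{i,x}$ for all $t$, and*
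$$\sum_{x\ge1}\beta_{i,x}\le\frac{C}{p\delta_i^2}\Big(1+\frac1{ps_iw}\Big).$$

*Proof.* Assume $W_{t,x}$. Let $u\in[1,t]$ be the latest slot such that no PoI $j<i$ is left pending at the end of slot $u-1$.

In each slot of $[u,t-1]$ some $j<i$ is pending. Such a slot goes to a PoI $j<i$ or has a ticket $\zeta\ge i$. In each slot of $[t,t+x-1]$ the same is true unless the slot goes to $i$. All attempts on PoIs $j<i$ in these slots stem from requests made at or after $u$. If $a$ is the number of attempts on $i$ in $[t,t+x-1]$, it follows that
$$\sum_{v=u}^{t+x-1}Q(v)\ge(t+x-u)-a .$$

If $a>\delta_ix/2$, the first $\lceil\delta_ix/2\rceil$ attempts on $i$ from slot $t$ onward all fail. This has conditional probability at most $e^{-p\delta_ix/2}$.

Otherwise $O_x$ occurs, with final slot $t+x-1$. So does the event $E$ that no $v\in[t,t+x-1]$ has both $\zeta(v)=i$ and $\xi(v)=1$. Given $E$, the indicators $\mathbb I\{\zeta(v)\ge i\}$ remain independent of each other and of the rest of $Q$, and their means do not increase. Since $O_x$ is increasing in these indicators, $\Pr(O_x\cap E)\le\Pr(O_x)\Pr(E)$. This intersection is independent of $(Z_i,R_i)$, so we may take
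$$\beta_{i,x}=e^{-p\delta_ix/2}+(1-ps_i/2)^x\Pr(O_x).$$
By Lemma 6, the sum over $x$ is at most
$$\frac2{p\delta_i}+\frac C{p\delta_i^2}+\frac2{ps_i}\cdot\frac C{pw\delta_i^2}. \qquad\square$$

**The AoI.** Consider mass of PoI $i$ that is uncaptured at the end of slot $t$. Either the shadow has not collected it, or the shadow collected it in a slot $v\in[1,t]$ and $W_{v,t-v+1}$ occurs. Since $D_i(v)$ is a function of $(Z_i,R_i)$ and has mean one,
$$\mathbb E[Y_i(t)-X_i(t)]\le d_i+\sum_{v=1}^t\mathbb E\big[D_i(v)\,\mathbb I\{W_{v,t-v+1}\}\big]\le d_i+\sum_{x\ge1}\beta_{i,x}.$$
By Lemma 7, (5), Lemma 4 and Lemma 2(b),
$$\sum_i\gamma_i\sum_x\beta_{i,x}\le\frac Cp\Big(1+\frac{S^2}{pw}\Big)\sum_i\frac{s_i}{\delta_i^2}\le C\Big(\frac1{p\varepsilon}+\frac{\Gamma^2}{\varepsilon w}\Big)\le C\,\Gamma .$$
Lemma 2(c) now gives (6). Lemma 1 and $\Gamma\ge1$ give (7). □

### Proof of Theorem 3

Let $h_i=\lceil S/(4\sqrt{\gamma_i})\rceil$. Since $S\ge4$, we have $h_i\le S/(2\sqrt{\gamma_i})$. Hence $F=\sum_i1/h_i\in[2,4]$ and $\alpha=(8/F-1)/7\in[1/7,3/7]$.

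PoI $i$ runs through cycles, each beginning with its only event. A *fast* cycle lasts $h_i$ slots and a *slow* cycle lasts $8h_i$ slots. After a cycle of length $n$, the mode is redrawn with probability $\eta n$, where $\eta>0$ is small. A redrawn mode is fast with probability $\alpha$. The state consists of the mode and the age. By the balance equations, the stationary probability of the fast mode is $\alpha$.

Let $\Lambda$ be the sum of the reciprocal current cycle lengths. Then $\mathbb E\Lambda=F(1+7\alpha)/8=1$. The state determines the time of the next event, so a relaxed policy can capture every event at once. Thus $\mathrm{REL}=\bar X$.

The variable $\Lambda-1$ is a weighted sum of independent centered Bernoulli$(\alpha)$ variables. Its variance $\sigma^2$ is at least $c\sum_ih_i^{-2}\ge c/S^2$, and its fourth moment is at most $C\sigma^4$. Hölder's inequality gives
$$\mathbb E(\Lambda-1)^+=\tfrac12\mathbb E|\Lambda-1|\ge c_0/S$$
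for an absolute constant $c_0>0$.

Fix $\ell\ge4NS/c_0$. Choose $\eta$ so small that, from any state, no mode is redrawn during $\ell$ slots with probability at least $1/2$. A window without redraws contains at least $\Lambda\ell-2N$ complete cycles. At most $\ell$ of them contain a capture of their own PoI. In each of the others, $Y_i-X_i\ge h_i$ for at least $h_i$ slots, which costs at least $\gamma_ih_i^2\ge S^2/16$.

Under any schedule, the expected AoI per slot in each window therefore exceeds $\bar X$ by at least
$$\frac{S^2}{32}\Big(\frac{c_0}S-\frac{2N}\ell\Big)\ge\frac{c_0S}{64}. \qquad\square$$

### Proof of Corollary 1

First suppose that $\theta$ is known. Let $Z_i=X_i$ be the stationary Bernoulli age capped at $L$. It has $L+1$ states and mean at most $1/\theta_i$. The episodic event age is $\min\{Z_i(t),t\}$. Conversely, the platform can draw $Z_i(0)$ itself and recover $Z_i(t)$ from the episodic age. So a policy for either system can be run in the other. The episodic copy age $Y_i^e$ satisfies
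$$Y_i^e(t)\le Y_i(t)\le Y_i^e(t)+Z_i(0)\,\mathbb I\{Y_i^e(t)=t\}. \tag{12}$$

Under the optimal episodic policy, let $n_i$ count the slots $t\in[1,L]$ with $Y_i^e(t)=t$. It is independent of $Z_i(0)$, and $n_i^2\le2\sum_tY_i^e(t)$. Hence $\sum_i\gamma_i\mathbb En_i\le\sqrt{2L\,\mathrm{OPT}_L}$. Lemma 1 with $H=L$ gives
$$\bar X+V\le\mathrm{OPT}_L+1+\frac1{\min_i\theta_i}\sqrt{\frac{2\,\mathrm{OPT}_L}{L}} .$$
By (6) and (12), SP attains the claimed bound in each episode, with expected spending at most $BL$.

If $\theta$ is unknown, visit each PoI once in each of the first $\lceil\sqrt m\,\rceil$ episodes. This is within budget. Each visit shows whether an event occurred in that slot, so the empirical rates $\hat\theta$ converge to $\theta$ in probability. Then run SP for $\hat\theta$ independently in each remaining episode, and stop attempting if the next attempt would exceed $BmL$.

Under any policy, the laws of an episode under $\theta$ and $\hat\theta$ are within $L\|\theta-\hat\theta\|_1$ in total variation. An episode's AoI and spending are bounded, so their expectations change by $o(1)$, uniformly over policies. It follows also that $\mathrm{OPT}_L$ is continuous in $\theta$, since a small budget excess is removed by idling for the whole episode with small probability. By Chebyshev's inequality given $\hat\theta$, the stopping rule affects $o(m)$ episodes in expectation. The bound follows. □

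## References

[1] J. Zhou, Y. Xu, H. Xu, M. Xiao, and J. Wu, "Age-of-information-aware mobile crowdsensing for uncertain event capture."

[2] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," in *MobiHoc*, 2019.

[3] J. Liu, R. Zhang, A. Gong, and H. Chen, "Optimizing age of information in wireless uplink networks with partial observations," arXiv:2202.03152.

[4] Z. Zhao and I. Kadota, "Optimizing age of information without knowing the age of information," in *INFOCOM*, 2025.

[5] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[6] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, 1990.

[7] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," in *NeurIPS*, 2023.

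[8] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits," arXiv preprint, 2024.

[9] X. Zhang, Y. Hong, and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv preprint, 2025.

[10] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "Asymptotically optimal scheduling policy for minimizing the age of information," in *ISIT*, 2020.

[11] Z. Jiang, B. Krishnamachari, X. Zheng, S. Zhou, and Z. Niu, "Timely status update in wireless uplinks: Analytical solutions with asymptotic optimality," *IEEE Internet Things J.*, vol. 6, 2019.

[12] J. Sun, Z. Jiang, B. Krishnamachari, S. Zhou, and Z. Niu, "Closed-form Whittle's index-enabled random access for timely status update," *IEEE Trans. Commun.*, vol. 68, 2020.

[13] J. Niño-Mora, "Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis," arXiv:2601.13130.

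[14] K. Saurav and R. Vaze, "Scheduling to minimize age of information with multiple sources," arXiv:2204.02953.

[15] C. Kenyon, N. Schabanel, and N. Young, "Polynomial-time approximation scheme for data broadcast," in *STOC*, 2000.

[16] D. R. Dooly, S. A. Goldman, and S. D. Scott, "On-line analysis of the TCP acknowledgment delay problem," *J. ACM*, vol. 48, 2001.

[17] S. Halfin and W. Whitt, "Heavy-traffic limits for queues with many exponential servers," *Oper. Res.*, vol. 29, 1981.

[18] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[19] F. Móricz, "Moment inequalities and the strong laws of large numbers," *Z. Wahrsch. Verw. Gebiete*, vol. 35, 1976.

[20] D. Pollard, *Empirical Processes: Theory and Applications*. IMS, 1990.

[21] U. Krengel, *Ergodic Theorems*. De Gruyter, 1985.
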